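# Physics-informed learning under mixing: How dependence limits the speed-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the risk of physics-informed regression depends on the mixing of the data. The target has Sobolev smoothness $s$ in dimension $d$, approximately solves an elliptic equation, and is observed along a trajectory of length $T$ with dependence parameter $S$. We bound the excess risk in probability and in expectation with no burn-in, and we prove a lower bound for dynamical systems. The minimax rate is the i.i.d. rate plus $(S/(T\Lambda))^{2s/d}$, where $\Lambda$ is an explicit logarithm. The bounds match up to constants under a block minorization condition, and up to a power of $\log\log T$ without it.

## 1 Introduction

A known differential equation can be built into a regression method by penalizing its residual. For independent data, the benefit is now understood for several classes of equations (Doumèche et al., 2024; Doumèche, 2026; Gogolashvili, 2026). Physical data, however, often come from one trajectory, which may explore the state space slowly.

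Scampicchio et al. (2025) studied this situation for the estimator

$$\hat f=\operatorname*{arg\,min}_{f\in\text{Sobolev ball}}\ \text{squared loss}(f)+\lambda_T\|\mathscr Df\|^2_{\mathscr L^2},$$

with $\mathscr D$ elliptic and $X_{t+1}=f_\star(X_t)+W_t$. Their main results, Theorems 5.1 and 5.2, require $s\ge2d$ and a burn-in, and state that the risk falls to order $1/T$ as $\|\mathscr Df_\star\|\to0$. For $d\ge2$ that rate needs further information, such as boundary values. Without it, Doumèche (2026) shows that exact solutions cannot be learned faster than $T^{-2s/(2s+d-1)}$, even from independent samples. Neither work determines how the best achievable risk depends on $S$. We answer that question.

> **Theorem (Informal).** Let $\mathscr D$ be elliptic of order $s>d/2$, with variable coefficients, and let $\|\mathscr Df_\star\|\le\varepsilon$. Put $S_c=T^{(2s-1)/(2s+d-1)}$. The minimax excess risk has order
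> $$\varepsilon^{\frac{2d}{2s+d}}T^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2s+d-1}}+\left(\frac{S}{T\log\big(e+\min\{1/\varepsilon,\;S/S_c\}\big)}\right)^{2s/d}.$$

The first two terms have the form known for i.i.d. data. The third is new. It shows that, with exact physics, the i.i.d. rate survives if and only if $S\lesssim S_c$. Once $S\ge T^{2s/(2s+d)}$, knowing the equation improves the risk only by a factor of order $(\log T)^{2s/d}$. The formal results also cover operators of order below $s$.

Sections 2 and 3 fix the model. Section 4 gives a lower isometry inequality and the resulting error bounds. Section 5 derives the rates and states the lower bound. Section 6 compares them with earlier work, and Section 7 concludes. Full proofs are in the technical appendix.

## 2 Problem set-up

### 2.1 Input domain and trajectory distribution

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^{1,\alpha}$ boundary, where $0<\alpha\le1$. Write $\operatorname{dist}(x)$ for the distance to $\partial\Omega$, $|E|$ for Lebesgue measure, and

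$$\Omega_\ell=\{x\in\Omega:\operatorname{dist}(x)>\ell\},\qquad\Sigma_\ell=\Omega\setminus\Omega_\ell .$$

The inputs $X_0,\dots,X_{T-1}\in\Omega$ are adapted to a filtration $(\mathcal X_t)$. Their empirical measure is $\nu=T^{-1}\sum_t\delta_{X_t}$.

**Assumption 1.** Each $X_t$ has a density on $\Omega$ with values in $[\kappa,\bar\kappa]\subset(0,\infty)$.

### 2.2 Spaces of functions

**Square-integrable functions.** Let $\|g\|_U^2=\int_U|g|^2dx$ and $\|g\|_{\nu,U}^2=\int_U|g|^2d\nu$. We omit $U$ when $U=\Omega$. By Assumption 1, $\|g\|^2$ is equivalent to the squared trajectory norm $T^{-1}\sum_t\mathbb E|g(X_t)|^2$ of Scampicchio et al. We therefore call $\|\hat f-f_\star\|^2$ the excess risk.

**Sobolev space.** $\mathscr H^s$ is the usual Sobolev space of functions $\Omega\to\mathbb R^{d_Y}$. We identify each function with its extension to $\mathbb R^d$ by Stein's (1970) linear operator, which is bounded at every Sobolev order.

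**Assumption 2.** The smoothness $s$ and the order $r$ of the operator are integers with $d/2<r\le s$.

## 3 Problem statement

**Measurement model.** We observe $(X_t,Y_t)_{t<T}$, where $Y_t=f_\star(X_t)+W_t$. Dynamical systems are the case $Y_t=X_{t+1}$.

**Assumption 3.** $W_t$ is $\mathcal X_{t+1}$-measurable, and $\mathbb E[e^{\langle\xi,W_t\rangle}\mid\mathcal X_t]\le e^{\sigma_W^2|\xi|^2/2}$ for all $\xi\in\mathbb R^{d_Y}$.

**The physics-informed regularizer.** Let $[\mathscr Df]_i=\sum_{|\beta|\le r}p_{i,\beta}\partial^\beta f_i$ and $\Psi(f)=\|\mathscr Df\|^2$.

**Assumption 4.** The coefficients are real and belong to $W^{s-r,\infty}(\mathbb R^d)$. Those with $|\beta|=r$ are $\alpha$-Hölder. Moreover, $\sum_{|\beta|=r}p_{i,\beta}(x)\xi^\beta\ne0$ for all $i$, $x\in\overline\Omega$ and $\xi\in\mathbb R^d\setminus\{0\}$.

**The learning problem.** Let $\mathscr F=\{f:\|f\|_{\mathscr H^s}\le\rho_f\}$ and

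$$\hat f\in\operatorname*{arg\,min}_{f\in\mathscr F}\ \frac1T\sum_t|Y_t-f(X_t)|^2+\lambda_T\Psi(f).\tag{3.1}$$

**Assumption 5.** $f_\star\in\mathscr F$ and $\Psi(f_\star)\le\varepsilon^2$, where $\varepsilon\in[0,1]$.

**Modelling sample dependence.** Fix an integer $S\in[1,T]$ and put $N=T/S$.

**Assumption 6** ($S$-persistence). For all bounded measurable $\varphi\ge0$ and all $\xi\ge0$,

$$\mathbb E\,e^{-\xi\sum_t\varphi(X_t)}\le\exp\Big(-\xi\sum_t\mathbb E\varphi(X_t)+\frac{\xi^2S}2\sum_t\mathbb E\varphi(X_t)^2\Big).$$

Scampicchio et al. assume this for $\varphi=|f|^2$, $f\in\mathscr F$. The two forms are equivalent, by scaling and by bounded almost-everywhere approximation of $\sqrt\varphi$. The next assumption is optional.

**Assumption 7** (block minorization). For each block $I_j=\{jS,\dots,(j+1)S-1\}$ with $0\le j<\lfloor N\rfloor$, and each Borel $E\subset\Omega$,

$$\frac1S\sum_{t\in I_j}\mathbb P(X_t\in E\mid X_0,\dots,X_{jS-1})\ge\kappa|E|.$$

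Set $\vartheta(L)=1$ if Assumption 7 holds, and $\vartheta(L)=\log(e+L)$ otherwise.

Assumptions 1–6 are in force unless stated otherwise. The constants $c,C$, and those implicit in $\lesssim$, may depend on $\Omega,\mathscr D,s,d_Y,\kappa,\bar\kappa,\sigma_W,\rho_f$. They do not depend on $T$, $S$, $\varepsilon$ or the failure probability $\delta$.

**The i.i.d. benchmark.** Define

$$\mathcal R_{\rm iid}=\min\Big\{\varepsilon^{\frac{2d}{2r+d}}T^{-\frac{2r}{2r+d}},\ T^{-\frac{2s}{2s+d}}\Big\}+T^{-\frac{2s}{2s+d-1}}.$$

This is the rate found by Doumèche (2026) for independent data and constant coefficients. Let $m=\max\{1,\varepsilon^2T\}^{1/(2r+d)}$. If the first entry attains the minimum, set $(\lambda_0,b_0)=(m^{-2r},T^{-1/(2s+d-1)})$. Otherwise set $(\lambda_0,b_0)=(0,T^{-1/(2s+d)})$. In both cases,

$$\lambda_0\varepsilon^2+b_0^{2s}+b_0^{1-d}/T\lesssim\mathcal R_{\rm iid}.\tag{3.2}$$

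## 4 Error bounds

### 4.1 The idea

The solutions that are hardest to learn oscillate along the boundary and decay inside. One with wavelength $b$ has relative size about $e^{-L}$ at depth $a=Lb$. If noise and misalignment lie below that level, all of the roughly $Na$ effective samples in $\Sigma_a$ are informative. They must determine about $b^{1-d}$ unknowns, which suggests the resolution $b^d\approx1/(NL)$. The next theorem makes this precise.

Call $(a,L)$, with $a>0$ and $L\ge1$, *admissible* if

$$Na^d\ge C_3L^{d-1}\vartheta(L)\qquad\text{and}\qquad a\le e^{-C_3L}.$$

For such a pair, put

$$b=\frac aL,\quad\bar b=\max\{b,b_0\},\quad M=e^{C_2L},\quad\mu=Ma^{2r}\mathbf 1_{\{L>1\}},\quad\omega(x)=1+M\min\Big\{1,\frac a{\operatorname{dist}(x)}\Big\}.$$

**Theorem 4.1** (lower isometry). There are constants $C_2,C_3$ with the following property. For each admissible pair there is a bounded weight $w:\mathbb R^d\to[0,\infty)$, determined by the inputs, such that

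$$\sup_x\mathbb E\,w(x)\lesssim b^{2s},\qquad\mathbb P(w\not\equiv0)\lesssim a^{-d}e^{-cNa^d}.\tag{4.1}$$

With $J(g)=\int w\,(|g|^2+|\nabla^sg|^2)\,dx$, every realization and every $g\in\mathscr H^s$ satisfy

$$\|g\|^2\lesssim\int\omega|g|^2d\nu+\mu\Psi(g)+J(g)+b^{2s}\|g\|_{\mathscr H^s}^2.\tag{4.2}$$

*Proof (sketch).* On a cube at depth $a$, approximate solutions are close to a polynomial space of dimension $O(L^{d-1})$. The samples control that space, and a Cauchy estimate carries the control to the boundary. The weight $w$ accounts for poorly visited cubes. See Appendix B. ∎

### 4.2 Result in probability

For $\delta\in(0,1)$, let

$$u=\log\frac{eT}\delta,\qquad h=\Big(\frac uN\Big)^{1/d},\qquad\mathcal R_\delta=\mathcal R_{\rm iid}+\frac{\log(1/\delta)}T,\qquad\lambda_T=\lambda_0+h^{2r}\mathbf 1_{\{\varepsilon\le h^{s-r}\}}.\tag{4.3}$$

**Theorem 4.2.** Let $(a,L)$ be admissible, with $Na^d=C_4(L^{d-1}\vartheta(L)+u)$ for a large constant $C_4\ge C_3$. Suppose that $L=1$ or $\varepsilon\le h^{s-r}$. With probability at least $1-\delta$,

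$$\|\hat f-f_\star\|^2\lesssim b^{2s}+e^{CL}\big(\mathcal R_\delta+\min\{h^{2r}\varepsilon^2,h^{2s}\}\big).$$

*Proof (sketch).* Combine (4.2), on the event $w\equiv0$, with a self-normalized martingale bound. See Appendix C. ∎

### 4.3 Result in expectation

Requiring $w\equiv0$ costs a union bound. To avoid it, we put both weights into the criterion:

$$\tilde f\in\operatorname*{arg\,min}_{f\in\mathscr F}\ \frac1T\sum_t\omega(X_t)|Y_t-f(X_t)|^2+(\lambda_0+\mu)\Psi(f)+J(f).\tag{4.4}$$

**Theorem 4.3.** For every admissible pair,

$$\mathbb E\|\tilde f-f_\star\|^2\lesssim\mathcal R_{\rm iid}+b^{2s}+\mu\varepsilon^2+M^2L\,\bar b^{1-d}/T.$$

*Proof (sketch).* The random penalty is paid only at the fixed function $f_\star$, where (4.1) bounds its mean. See Appendix C. ∎

## 5 Convergence rates

With the convention $1/0=\infty$, define

$$S_c=T^{\frac{2s-1}{2s+d-1}},\qquad\Lambda=\log\Big(e+\min\Big\{\frac{N^{-(s-r)/d}}\varepsilon,\ \frac S{S_c},\ N\Big\}\Big).$$

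### 5.1 Bound in probability

**Theorem 5.1.** Tune (3.1) by (4.3), and let $\Lambda_\delta=\log(e+\min\{h^{s-r}/\varepsilon,\ h^{2s}/\mathcal R_\delta,\ 1/h\})$. For all $T,S,\varepsilon,\delta$, with probability at least $1-\delta$,

$$\|\hat f-f_\star\|^2\lesssim\mathcal R_{\rm iid}+\frac{\log(1/\delta)}T+\left[\frac ST\left(\frac{\vartheta(\Lambda_\delta)}{\Lambda_\delta}+\frac{\log(eT/\delta)}{\Lambda_\delta^d}\right)\right]^{2s/d}.$$

*Proof (sketch).* Take $L$ proportional to $\Lambda_\delta$ in Theorem 4.2. See Appendix D. ∎

Suppose that $\delta\ge T^{-C}$ and that the minimum in $\Lambda_\delta$ exceeds a fixed positive power of $T$. Under Assumption 7, the last term is then of order $(S/(T\log T))^{2s/d}$. So the unweighted estimator already achieves the logarithmic gain in that range.

### 5.2 Bound in expectation

**Theorem 5.2.** Use (4.4) with $L=\max\{1,c_1\Lambda\}$ and $Na^d=C_3L^{d-1}\vartheta(L)$, where $c_1$ is a small constant. If this pair is not admissible, set $\tilde f=0$. For all $T,S,\varepsilon$,

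$$\mathbb E\|\tilde f-f_\star\|^2\lesssim\mathcal R_{\rm iid}+\Big(\frac{S\,\vartheta(\Lambda)}{T\Lambda}\Big)^{2s/d}.$$

*Proof (sketch).* This $L$ makes the last two terms of Theorem 4.3 no larger than the first two. See Appendix D. ∎

### 5.3 Matching lower bound

**Theorem 5.3.** Let $d_Y=d$ and $0\in\Omega$, and fix $\eta_0\in(0,1)$. Suppose that $\kappa$ is small enough and that $\bar\kappa,\sigma_W,S_0$ are large enough, depending only on $\Omega$. For $S_0\le S\le T^{1-\eta_0}$ and $\varepsilon\in[0,1]$,

$$\inf_{\check f}\ \sup\ \mathbb E\|\check f-f_\star\|^2\ge c_{\eta_0}\left[\mathcal R_{\rm iid}+\Big(\frac S{T\Lambda}\Big)^{2s/d}\right].$$

The infimum is over all estimators. The supremum is over systems $X_{t+1}=f_\star(X_t)+W_t$ that satisfy Assumptions 1–7.

*Proof (sketch).* We construct systems that visit only $O(Na)$ distinct points of $\Sigma_a$. A dimension count gives many targets that vanish at these points and are undetectable deeper inside. See Appendix E. ∎

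Theorems 5.2 and 5.3 determine the minimax risk up to constants under Assumption 7. Under persistence alone, they differ by at most $\vartheta(\Lambda)^{2s/d}$, which is $O((\log\log T)^{2s/d})$.

### 5.4 When the parametric rate holds

**Proposition 5.4.** Let $r=s$, and allow any $d\ge1$ and a Lipschitz boundary. Replace $\mathscr F$ by a closed convex subset $\mathscr F'\ni f_\star$ such that

$$\|g\|_{\mathscr H^s}\lesssim\|\mathscr Dg\|+\|g\|\qquad\text{for }g\in\mathscr F'-\mathscr F'.\tag{5.1}$$

If $\lambda_T=m^{-2s}$ and $T\ge CSm^d\log(em/\delta)$, then with probability at least $1-\delta$,

$$\|\hat f-f_\star\|^2\lesssim\varepsilon^{\frac{2d}{2s+d}}T^{-\frac{2s}{2s+d}}+\frac{\log(e/\delta)}T.$$

The proof is in Appendix D. Condition (5.1) holds when $d=1$, and when Dirichlet data are prescribed on a smooth boundary (Agmon et al., 1959).

## 6 Related work and discussion

**Learning rates for dependent data.** We follow the lower isometry approach of Mendelson (2014), which Ziemann and Tu (2022) extended to trajectories using Samson's (2000) inequality. Assumption 7 is a relative of the block martingale small-ball condition of Simchowitz et al. (2018). The sum of a noise term and a sampling term also appears in DeVore et al. (2025), for smoothness classes. Here the two interact, because $\Lambda$ depends on the number $S$ of repeated observations.

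**Theory of physics-informed learning.** The closest works are Scampicchio et al. (2025) and Doumèche (2026). The rate $\mathcal R_{\rm iid}$ is due to the latter, who also uses Whitney decompositions and solutions decaying away from the boundary. That paper further treats hyperbolic equations and adaptation to $\varepsilon$, which we do not. Gogolashvili (2026) gives i.i.d. minimax rates when the kernel and the operator share an eigenbasis.

| Work | Data | Operator | Rate | Lower bound |
|---|---|---|---|---|
| Scampicchio et al. (2025), as stated | persistent, after burn-in | $r=s\ge2d$ | $\varepsilon^{\frac{2d}{2s+d}}T^{-\frac{2s}{2s+d}}+T^{-1}$ | none |
| Doumèche (2026) | i.i.d. | constant coefficients | $\mathcal R_{\rm iid}$ | domains with a flat face |
| This paper | persistent, no burn-in | variable coefficients, $d/2<r\le s$ | $\mathcal R_{\rm iid}+(S\vartheta(\Lambda)/(T\Lambda))^{2s/d}$ | same rate with $\vartheta=1$ |

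**On the rate $1/T$.** The entropy bound in Appendix C of Scampicchio et al. uses (5.1) on the whole hypothesis space, together with $\dim\ker\mathscr D<\infty$. Both fail for $d\ge2$ without boundary conditions, as harmonic polynomials show for powers of the Laplacian. Theorem 5.3 excludes a uniform $1/T$ bound for their dynamical model.

Where (5.1) does hold, Proposition 5.4 gives their rate for all $s>d/2$ and allows $\varepsilon=0$. For $\varepsilon\le T^{-1/2}$, it shortens their burn-in, of order $T\gtrsim S\,T^{3d/(2s-d)}\log T$, to $T\gtrsim S\log(e/\delta)$.

**On sample-size deflation.** Let $\varepsilon=0$ and $x=S/S_c$. The ratio of the minimax risk to $\mathcal R_{\rm iid}$ is at most $C(1+x^{2s/d})$ and at least $c\,(x/\log(e+x))^{2s/d}$. The threshold $S_c$ is therefore exact under persistence alone. For example, harmonic maps in the plane with $s=2$ have, under Assumption 7, minimax risk

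$$T^{-4/5}+\Big(\frac S{T\log(e+ST^{-3/5})}\Big)^2.$$

**Origins of the tools.** Sampling inequalities of the type (B.3) appear in Narcowich et al. (2005). Averaging over holes to avoid a logarithm is in the spirit of Krieg et al. (2022). Logarithmic stability of continuation is classical (John, 1960), as are instability by counting (Mandache, 2001) and iterated interior approximation (Bebendorf and Hackbusch, 2003). Lemma B.1 adapts the determinant potential used by Abbasi-Yadkori et al. (2011). Its extra logarithm under persistence resembles the one in bracketing bounds for halfspaces (Braverman et al., 2021).

**On regularity.** We assume a smoother boundary and smoother leading coefficients than Scampicchio et al. The case $L=1$ uses only a Lipschitz boundary and continuous leading coefficients. Under those conditions, Theorems 5.1 and 5.2 hold with $\Lambda_\delta$ and $\Lambda$ replaced by $1$.

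## 7 Conclusions

An elliptic prior reduces the error due to noise by a power of $T$, but reduces the error due to slow exploration only by a power of a logarithm. We have identified that logarithm and the mixing threshold at which the i.i.d. rate is lost. We have not determined whether the factor $\vartheta(\Lambda)$ is needed under persistence alone, nor the sharp rate when $S=T^{1-o(1)}$.

# Technical appendix

Appendix A lists standard facts. Appendix B proves lower isometry, Appendix C the error bounds, Appendix D the rates, and Appendix E the lower bound.

We write the proofs for scalar functions. For vector-valued ones, apply the isometry and noise estimates to each component and add them, taking for $w$ the sum of the component weights.

## A Sobolev spaces and elliptic estimates

Put

$$\|g\|_{\ell,U}^2=\sum_{j\le r}\ell^{2j}\|\nabla^jg\|_U^2,\qquad\langle g\rangle=\|g\|+a^s\|g\|_{\mathscr H^s}.$$

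The letter $P$ denotes the principal part of $\mathscr D$ frozen at a point of $\overline\Omega$. Constants are uniform over such $P$. The concentric dilate of a cube $Q$ by a factor $K$ is $KQ$.

**(F1) Lipschitz geometry.** $|\Sigma_\ell\cap B(y,R)|\lesssim\ell R^{d-1}$. There is $c_0\in(0,1)$ such that, for $x\in\Omega$ and $R\le1$, the set $\Omega\cap B(x,R)$ contains a dyadic cube of side at least $c_0R$.

**(F2) Sobolev inequalities.** Let $B$ be a ball or cube of size $\ell$, and let $j\in\{r,s\}$. Then $\|g\|_B+\ell^j\|\nabla^jg\|_B$ bounds, up to a constant, both $\ell^{d/2}\sup_B|g|$ and $\ell^i\|\nabla^ig\|_B$ for $i\le j$. Some polynomial $q$ of degree below $j$ satisfies $\sup_B|g-q|\lesssim\ell^{j-d/2}\|\nabla^jg\|_B$. In particular, $\sum_{i\le s}a^i\|\nabla^ig\|_{\mathbb R^d}\lesssim\langle g\rangle$.

**(F3) Interior estimate** (Agmon et al., 1959, §15, rescaled and summed over a cover). If the $\ell$-neighbourhood $U'$ of $U$ lies in $\Omega$, then

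$$\|g\|_{\ell,U}\lesssim\ell^r\|\mathscr Dg\|_{U'}+\|g\|_{U'}.$$

The same holds for $P$ at every scale.

**(F4) Local solvability.** On a fixed cube and for fixed $j\ge0$, $P$ has a bounded linear right inverse $G:H^j\to H^{j+r}$. Indeed, extend the datum with compact support in the doubled cube, expand it in antiperiodic Fourier series, and divide by the symbol.

**(F5) Polynomials.** Let $q\ne0$ have degree at most $n\ge1$, and let $Q$ be a cube of side $\ell$. The Remez inequality of Brudnyi and Ganzburg (1973) gives $\sup_Q|q|\le(4d|Q|/|E|)^n\sup_E|q|$ for $E\subset Q$. Hence $|q|>(16d)^{-n}\sup_Q|q|$ on at least three quarters of $Q$. Markov's polynomial inequality gives $\|q\|_{\ell,Q}\lesssim n^{2r}|Q|^{1/2}\sup_Q|q|$.

## B Lower isometry bound

### B.1 Sampling a space of polynomials

Let $V$ be a $v$-dimensional space of polynomials of degree at most $n\ge1$. Call a cube $Q\subset\Omega$ *good for $V$* if, for all $q\in V$ and all continuous $g$,

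$$\sup_Q|q|\le e^{C_0n}\Big(|Q|^{-1/2}\|g\|_{\nu,Q}+\sup_Q|g-q|\Big).\tag{B.1}$$

**Lemma B.1.** There is $C_0=C_0(d,\kappa)$ such that, if $N|Q|\ge Cv\vartheta(n)$, then $Q$ is good for $V$ with probability at least $1-e^{-cN|Q|}$.

*Proof.* It suffices to find, for each $q$, a measure $\nu'\le\nu$ on $Q$ with

$$\nu'(Q)\ge\kappa|Q|/16,\qquad\int q^2d\nu'\ge e^{-Cn}\nu'(Q)\sup_Qq^2.\tag{B.2}$$

The triangle inequality in $L^2(\nu')$ then gives (B.1). Put $\tau=(16d)^{-n}$.

*Under persistence.* Assumption 6 with $\varphi=\mathbf 1_E$ and $\xi=1/S$ gives $\mathbb Ee^{-N\nu(E)}\le e^{-\kappa N|E|/2}$. Hence

$$\mathbb P\big(\nu(E)<\kappa|E|/4\big)\le e^{-\kappa N|E|/4}.$$

We construct at most $e^{Cv\log(e+n)}$ subsets of $Q$, each of measure at least $|Q|/2$, such that every $q\in V$ satisfies $|q|\ge(\tau/4)\sup_Q|q|$ on one of them. A union bound and the choice $\nu'=\nu|_E$ then prove (B.2).

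Rescale $Q$ to the unit cube and normalize $\sup_Q|q|=1$. Let $R=8dn^2(n+1)^d$. A univariate polynomial $p$ of degree at most $n$ has $|p'|>R|p|$ only within distance $n/R$ of its complex roots. That set has length at most $2n^2/R$. Apply this on coordinate lines to all derivatives of $q$, which excludes measure at most $1/4$. By (F5), on a set of measure at least $1/2$,

$$|q(x)|>\tau,\qquad|\partial^\beta q(x)|\le R^{|\beta|}|q(x)|\quad\text{for all }\beta.$$

Divide $Q$ into cells of side $1/(10dR)$. Call a cell with centre $y$ *regular* if $|q(y)|\ge\tau/2$ and $|\partial^\beta q(y)|\le2R^{|\beta|}|q(y)|$ for all $\beta$. If a cell contains a point $x$ as above, Taylor expansion at $x$ gives

$$|q(y)|\ge(2-e^{0.1})|q(x)|,\qquad|\partial^\beta q(y)|\le e^{0.1}R^{|\beta|}|q(x)|,$$

so the cell is regular. Expansion at $y$ gives $|q|\ge\tau/4$ on every regular cell.

The union of the regular cells is determined by the signs of at most $(n+1)^C$ affine functions of $q\in V$. Since $k$ affine functions on $\mathbb R^v$ have at most $(2k+1)^v$ sign patterns, the count follows.

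*Under Assumption 7.* Give $V$ the inner product $|Q|^{-1}\int_Qqq'$, and let $\Phi(x)\in V$ represent evaluation at $x\in Q$. By (F5), $\Phi(x)$ has norm at most $2/\tau$.

Process the blocks in rounds, starting each round with the operator $\mathsf G=\frac12\tau^3I$. At block $j$, take a unit eigenvector $q_j$ for the least eigenvalue of $\mathsf G$, and put $E_j=\{x\in Q:|q_j(x)|>\tau\}$. This set depends only on earlier blocks, and $|E_j|\ge\frac34|Q|$. *Select* the times $t\in I_j$ with $X_t\in E_j$, and let $Sz_j$ be their number. For each selected $t$, add $S^{-1}\Phi(X_t)\otimes\Phi(X_t)$ to $\mathsf G$. The round is complete if, after the block, the least eigenvalue exceeds $\tau^3$.

For positive semidefinite $A$ we have $\det(I+A)\ge1+\operatorname{tr}A$. So block $j$ multiplies $\det\mathsf G$ by at least $1+z_j/\tau\ge(1+1/\tau)^{z_j}$. If a round accumulates $\sum z_j=yv$, comparing determinant and trace gives

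$$(1+1/\tau)^y\le1+8y\tau^{-5}.$$

Since $\tau\le1/16$, this forces $y\le7$.

Assumption 7 gives $\mathbb E[e^{-z_j}\mid\text{earlier blocks}]\le e^{-3\kappa|Q|/8}$. So the total $Z=\sum_jz_j$ is at least $\kappa N|Q|/16\ge14v$, with probability at least $1-e^{-\kappa N|Q|/8}$. In that case at least $Z/(14v)$ rounds are completed. The measure $\nu'=T^{-1}\sum_{t\text{ selected}}\delta_{X_t}$ has mass $Z/N$, and

$$N\int q^2d\nu'\ge\frac Z{14v}\cdot\frac{\tau^3}2\cdot\frac{\tau^2}4\sup_Qq^2.$$

As $v\le(n+1)^d$, this proves (B.2). ∎

### B.2 Local approximation

**Lemma B.2.** There is a constant $K\ge2$ with the following property. Let $Q$ have side $\ell$, with $KQ\subset\Omega$, and let $n\ge s$. There are a space $V_{Q,n}$ of polynomials of degree at most $n$, of dimension at most $r(n+1)^{d-1}$, and a linear map $\Pi_Q$ into it, such that

$$\|g-\Pi_Qg\|_{\ell,Q}\lesssim\ell^r\|\mathscr Dg\|_{KQ}+\big(\ell^\alpha+e^{-(C_0+2)n}\big)\|g\|_{\ell,KQ}.$$

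*Proof.* Freeze $P$ at the centre of $Q$. Let $V_{Q,n}$ consist of the polynomials of degree at most $n$ with $Pq=0$. They are determined by their $r$ Cauchy data on a hyperplane, which gives the dimension bound. By Assumption 4,

$$\ell^r\|Pg\|_{KQ}\le\ell^r\|\mathscr Dg\|_{KQ}+C_K\ell^\alpha\|g\|_{\ell,KQ}.$$

Rescale to $\ell=1$ and use (F4) on $KQ$ to write $g=\psi+GPg$. Then $P\psi=0$, $\|\psi\|_{KQ}\le C_K\|g\|_{1,KQ}$, and $\|GPg\|_{1,KQ}\le C_K\|Pg\|_{KQ}$.

Apply (F3) to successive derivatives of $\psi$, on nested cubes with gaps of order $K/n$. This gives

$$\|\partial^\beta\psi\|_{(K/2)Q}\le(Cn/K)^{|\beta|}\|\psi\|_{KQ}\qquad(|\beta|\le3n),$$

with $C$ independent of $K$. Let $\Pi_Qg$ be the degree-$n$ Taylor polynomial of $\psi$ at the centre. It lies in $V_{Q,n}$ because $P$ is homogeneous. By (F2) and Taylor's formula,

$$\|\psi-\Pi_Qg\|_{1,Q}\le C_K(C/K)^n\|\psi\|_{KQ}.$$

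Choose $K\ge Ce^{C_0+2}$. ∎

### B.3 Continuation to the boundary

Put $\gamma=\alpha/(2+\alpha)$ and $\mathcal A=\{x\in\Omega:2a\le\operatorname{dist}(x)\le5a\}$.

**Lemma B.3.** If $L\ge1$, $b=a/L$, and $La^\gamma$ is at most a small constant, then

$$\|g\|_{\Sigma_a}\lesssim b^s\|g\|_{\mathscr H^s}+e^{C_1L}\big(\|g\|_{a,\mathcal A}+a^r\|\mathscr Dg\|+a^\gamma\langle g\rangle\big).$$

*Proof.* Let $a'=a^{1-\gamma}$, and take a maximal $a'/2$-separated subset of $\partial\Omega$. At each of its points, freeze $P$ and use orthonormal coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$, with $z$ along the inward normal. Within distance $10a'$, the boundary is a graph of height $O(a'^{1+\alpha})=O(a^{1+\gamma})$, which is less than $b$.

The boxes $\{|y|<a',-b<z<4a\}$ therefore cover $\Sigma_a$. The boxes $B=\{|y|<2a',-b<z<4a\}$ have bounded overlap. Also, $B\cap\{z>b\}\subset\Omega$ and $B\cap\{z>3a\}\subset\mathcal A$.

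Let $\varphi=\chi(y/a')g$, where the smooth cutoff $\chi$ equals $1$ on the unit ball and is supported in the ball of radius $2$. Put $\mathcal S=\mathbb R^{d-1}\times(b,4a)$ and $e_B=a^\gamma\sum_{j\le s}a^j\|\nabla^jg\|_B$. The leading coefficients vary on $B$ by $O(a'^\alpha)=O(a^{2\gamma})$, and $a/a'=a^\gamma$. The Leibniz rule thus gives

$$a^r\|P\varphi\|_{\mathcal S}\lesssim a^r\|\mathscr Dg\|_{B\cap\Omega}+e_B,\qquad b^s\|\nabla_y^s\varphi\|_{\mathcal S}\lesssim b^s\|\nabla^sg\|_B+e_B.$$

Take the Fourier transform in $y$. The second bound controls the frequencies $|\xi|>1/b$. For $|\xi|\le1/b$, let $\Theta(z)=(b^j\partial_z^j\hat\varphi(\xi,z))_{j<r}$. The coefficient of $\partial_z^r$ in $P$ is bounded away from zero, so

$$|\Theta'|\lesssim b^{-1}\big(|\Theta|+b^r|\widehat{P\varphi}|\big).$$

Apply Grönwall's inequality over a length at most $4Lb$, and average the starting point over $(3a,4a)$:

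$$\int_b^{4a}|\Theta|^2dz\le e^{CL}\Big(\int_{3a}^{4a}|\Theta|^2dz+b^{2r}\int_b^{4a}|\widehat{P\varphi}|^2dz\Big).$$

By Plancherel's theorem,

$$\|\varphi\|_{\mathcal S}\lesssim b^s\|\nabla^sg\|_B+e^{CL}\big(\|g\|_{a,B\cap\mathcal A}+a^r\|\mathscr Dg\|_{B\cap\Omega}+e_B\big).$$

Finally, on each vertical line, one-dimensional polynomial approximation gives

$$\|g\|_{(-b,b)}\lesssim\|g\|_{(b,2b)}+b^s\|\partial_z^sg\|_{(-b,2b)}.$$

Square, sum over the boxes, and use (F2). ∎

### B.4 Proof of Theorem 4.1

We fix constants in the order $\eta,C',C_2,C_3$. Let $\eta\le1/(2dK)$, $H_0=\eta a/2$, and $n=\lceil C'L\rceil$ with $C'\ge s$.

**The weight.** If $L>1$, the *strip cubes* are the dyadic cubes that meet $\mathcal A$ and have side in $(a/(2dK),a/(dK)]$. Their dilates $KQ$ have bounded overlap and lie in $\{a\le\operatorname{dist}\le6a\}$. If $L=1$, there are no strip cubes. A dyadic cube $Q\subset\Omega$ of side $\ell(Q)$ is *bad* in either of two cases:

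1. $\ell(Q)\ge c_0H_0$, and $Q$ is not good for the polynomials of degree at most $s$.
2. $Q$ is a strip cube that is not good for $V_{Q,n}$.

For large $C_3$, Lemma B.1 applies in both cases, so $\mathbb P(Q\text{ is bad})\le2e^{-cN|Q|}$. Define the $\eta$-Lipschitz function

$$H(x)=\max\Big\{H_0,\ \max_{Q\text{ bad}}\big(2\ell(Q)/c_0-\eta\operatorname{dist}(x,Q)\big)\Big\}.$$

Set $w=MH^{2s}\mathbf 1_{\{H>H_0\}}$ if $\sup H\le1$, and $w\equiv1$ otherwise.

At a given $x$, only boundedly many cubes of each side can contribute to $H(x)$. The event $\sup H>1$ requires a bad cube of side above $c_0/2$. Summing over dyadic $\ell$,

$$\mathbb Ew(x)\lesssim M\sum_{\ell\ge ca}\ell^{2s}e^{-cN\ell^d}+e^{-cN}\lesssim Ma^{2s}e^{-cNa^d}+e^{-cN}.$$

For large $C_3$ this is $O(b^{2s})$, because $Na^d\ge C_3L$, $N\ge a^{-d}$ and $b\ge a^2$. A union bound over cubes gives the second part of (4.1).

Inequality (4.2) is trivial when $w\equiv1$. Assume from now on that $\sup H\le1$.

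**A pointwise bound.** For $x\in\Omega$, let $B_x=B(x,H(x))$. By (F1), $B_x\cap\Omega$ contains a dyadic cube of side at least $c_0H(x)$. This cube is not bad, since otherwise $H(x)\ge(2-\eta)H(x)$. Apply (B.1) to the polynomial that (F2) provides on $B_x$. Its suprema on the cube and on $B_x$ are comparable. Hence, for $j\in\{r,s\}$,

$$g(x)^2\le CH(x)^{-d}\big(\|g\|_{\nu,B_x}^2+H(x)^{2j}\|\nabla^jg\|_{B_x}^2\big),\tag{B.3}$$

where $C$ does not depend on $\eta$.

**Poorly visited points.** Let $U=\{x\in\Omega:H(x)\ge\eta a\}$. It contains every bad strip cube. For $x\in U$ and $y\in B_x$, we have $H(y)\asymp H(x)$ and $H(y)>H_0$. Integrating (B.3) with $j=s$ and using Fubini's theorem gives

$$\|g\|_U^2\lesssim\|g\|_\nu^2+J(g)/M.\tag{B.4}$$

Now integrate over $U\cap\Sigma_{6a}$ only. By (F1), a sample at $y$ receives weight $O(\min\{1,a/H(y)\})$. It receives none unless $\operatorname{dist}(y)\le6a+2H(y)\lesssim H(y)$. Therefore

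$$\|g\|_{U\cap\Sigma_{6a}}^2\lesssim\mathcal I(g):=\int\min\Big\{1,\frac a{\operatorname{dist}}\Big\}g^2d\nu+a^{2r}\Psi(g)+\frac{J(g)}M.\tag{B.5}$$

**The case $L=1$.** Outside $U$ we have $\eta a/2\le H<\eta a$. So (B.3) with $j=s$ gives $\|g\|_{\Omega\setminus U}^2\lesssim\|g\|_\nu^2+a^{2s}\|g\|_{\mathscr H^s}^2$. Together with (B.4), this proves (4.2). Assume now that $L>1$.

**The interior.** For $x\in\Omega_a\setminus U$ we have $B_x\subset\Omega_{a/2}$. Use (B.3) with $j=r$, followed by (F3):

$$\|g\|_{\Omega_a\setminus U}^2\le C\|g\|_\nu^2+C\eta^{2r}\big(a^{2r}\Psi(g)+\|g\|^2\big).\tag{B.6}$$

Here $C$ does not depend on $\eta$. Fix $\eta$ so that $C\eta^{2r}\le1/4$.

**The boundary layer.** Let $Q$ be a strip cube of side $\ell\asymp a$. If it is not bad, then (B.1) with $q=\Pi_Qg$, (F2) and (F5) give

$$\|g\|_{\ell,Q}\lesssim e^{(C_0+1)n}\big(\|g\|_{\nu,Q}+\|g-\Pi_Qg\|_{\ell,Q}\big).$$

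Bound the last norm by Lemma B.2. If $Q$ is bad, use $\|g\|_{\ell,Q}\lesssim\|g\|_Q+\ell^s\|\nabla^sg\|_Q$. By (B.5) and the definition of $w$, the bad cubes contribute $O(\mathcal I(g))$ in total. Summing over all strip cubes,

$$\|g\|_{a,\mathcal A}^2\lesssim e^{2(C_0+1)n}\big(\mathcal I(g)+a^{2\alpha}\langle g\rangle^2\big)+e^{-2n}\langle g\rangle^2.$$

Lemma B.3 now yields

$$\|g\|_{\Sigma_a}^2\le Cb^{2s}\|g\|_{\mathscr H^s}^2+Ce^{2C_1L+2(C_0+1)n}\big(\mathcal I(g)+a^{2\gamma}\langle g\rangle^2\big)+Ce^{2C_1L-2n}\langle g\rangle^2.$$

Choose $C'$ so that $Ce^{2C_1L-2n}\le L^{-2s}/16$. Choose $C_2$ so that $2C_1L+2(C_0+1)n\le C_2L$. Then take $C_3$ large enough for the earlier requirements and for $CMa^{2\gamma}\le L^{-2s}/16$. Since $\langle g\rangle^2\le2\|g\|^2+2L^{2s}b^{2s}\|g\|_{\mathscr H^s}^2$,

$$\|g\|_{\Sigma_a}^2\le Cb^{2s}\|g\|_{\mathscr H^s}^2+CM\mathcal I(g)+\tfrac14\|g\|^2.$$

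Add (B.4) and (B.6), and absorb $\frac12\|g\|^2$. ∎

## C Proofs of the error bounds in Section 4

Let $\lambda\ge\lambda_0$ be the coefficient of $\Psi$ in the estimator. Equip $\mathscr H^s$ with the deterministic Hilbert norm

$$\|g\|_\circ^2=\|g\|^2+\lambda\Psi(g)+\bar b^{2s}\|g\|_{\mathscr H^s}^2,$$

and let $\mathcal K(x)=\sup_{g\ne0}g(x)^2/\|g\|_\circ^2$.

**Lemma C.1.** $\mathcal K\lesssim\bar b^{-d}$ and $\int_\Omega\mathcal K\lesssim T\mathcal R_{\rm iid}$.

*Proof.* The first bound is (F2). It implies the second when $\lambda_0=0$. When $\lambda_0=m^{-2r}$, apply (F2) and (F3) on the ball of radius $\min\{1/m,\operatorname{dist}(x)/4\}$ about $x$. This gives $\mathcal K(x)\lesssim m^d+\operatorname{dist}(x)^{-d}$. By (F1) and $d\ge2$,

$$\int\mathcal K\lesssim m^d+\int\min\{\bar b^{-d},\operatorname{dist}^{-d}\}\lesssim m^d+\bar b^{1-d}\lesssim T\mathcal R_{\rm iid}.\qquad∎$$

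### C.1 Proof of Theorem 4.2 (result in probability)

We use Abbasi-Yadkori's self-normalized inequality for separable Hilbert spaces (see Whitehouse et al., 2023, Theorem 1). Let $k_t$ be $\mathcal X_t$-measurable, let $\mathsf A=\sum_tk_t\otimes k_t$, and fix $\zeta>0$. With probability at least $1-\delta'$,

$$\Big\|(\zeta I+\mathsf A)^{-1/2}\sum_tW_tk_t\Big\|^2\le\sigma_W^2\big(\log\det(I+\mathsf A/\zeta)+2\log(1/\delta')\big).$$

Let $k_t$ represent evaluation at $X_t$ for $\|\cdot\|_\circ$, and take $\zeta=\theta T$ and $\delta'=\delta/3$. Bound the log-determinant by $\operatorname{tr}\mathsf A/\zeta$. Then, for all $g$,

$$\frac4T\sum_tW_tg(X_t)\le\|g\|_\nu^2+\theta\|g\|_\circ^2+\frac CT\Big(\frac1\theta\int\mathcal K\,d\nu+\log\frac e\delta\Big).$$

Take $g=\hat f-f_\star$. Optimality gives $\|g\|_\nu^2+\lambda\Psi(\hat f)\le\frac2T\sum_tW_tg(X_t)+\lambda\varepsilon^2$. Also, $\Psi(g)\le2\Psi(\hat f)+2\varepsilon^2$. Hence

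$$\|g\|_\nu^2+\lambda\Psi(g)\le\theta\|g\|_\circ^2+4\lambda\varepsilon^2+\frac CT\Big(\frac1\theta\int\mathcal K\,d\nu+\log\frac e\delta\Big).\tag{C.1}$$

Apply Assumption 6 to $\varphi=1-\mathcal K/\sup\mathcal K$, and use Chernoff's bound. With probability at least $1-\delta/3$,

$$\int\mathcal K\,d\nu\lesssim T\mathcal R_{\rm iid}+\bar b^{-d}\sqrt{u/N}\lesssim LT\mathcal R_{\rm iid}.$$

The last step uses (3.2) and $\sqrt{u/N}=h^{d/2}\le h\le a\le L\bar b$.

For large $C_4$, (4.1) gives $w\equiv0$ with probability at least $1-\delta/3$. Since $a\lesssim Lh$, we have $\mu\le e^{CL}\lambda$. So (4.2) implies

$$\|g\|_\circ^2\le e^{C''L}\big(\|g\|_\nu^2+\lambda\Psi(g)\big)+C\bar b^{2s}.$$

Insert (C.1) with $\theta=e^{-C''L}/2$, absorb $\frac12\|g\|_\circ^2$, and use (3.2). ∎

### C.2 Proof of Theorem 4.3 (result in expectation)

Let $\mathcal W(g)=T^{-1}\sum_t\omega(X_t)W_tg(X_t)$, and let $\|\mathcal W\|_*$ be its norm dual to $\|\cdot\|_\circ$. For $g=\tilde f-f_\star$, optimality and the triangle inequality give

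$$\int\omega g^2d\nu+\lambda\Psi(g)+J(g)\le4\mathcal W(g)+4\lambda\varepsilon^2+4J(f_\star).$$

By (4.2) and Young's inequality,

$$\|g\|_\circ^2\lesssim\|\mathcal W\|_*^2+\lambda\varepsilon^2+J(f_\star)+\bar b^{2s}.$$

By (4.1), $\mathbb EJ(f_\star)\lesssim b^{2s}$. By (F1), $\int\min\{1,a/\operatorname{dist}\}^2\lesssim a$. Orthogonality of martingale differences and Lemma C.1 then give

$$\mathbb E\|\mathcal W\|_*^2\le\frac{\sigma_W^2\bar\kappa}T\int\omega^2\mathcal K\lesssim\mathcal R_{\rm iid}+\frac{M^2a\bar b^{-d}}T.$$

Conclude with $a\le L\bar b$ and (3.2). ∎

## D Proofs of the convergence rates in Section 5

**Proof of Theorem 5.1.** If $h$ exceeds a small constant, the claimed bound is at least a constant and follows from $\hat f,f_\star\in\mathscr F$. Otherwise take $L=\max\{1,c_1\Lambda_\delta\}$, and $a$ as in Theorem 4.2. Since $a\lesssim Lh$ and $\Lambda_\delta\le\log(e+1/h)$, the pair is admissible for small $c_1$. The quantity $b^{2s}$ has the order of the last term in the claim, and $b\ge h/L$.

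If $L=1$, Theorem 4.2 gives the result. If $L>1$, every entry of the minimum in $\Lambda_\delta$ is at least $e^{L/c_1}/2$. For small $c_1$, therefore,

$$e^{CL}(\mathcal R_\delta+h^{2r}\varepsilon^2)\lesssim e^{CL-L/c_1}h^{2s}\lesssim b^{2s}.\qquad∎$$

**Proof of Theorem 5.2.** Put $h_0=N^{-1/d}$. Then $a\lesssim Lh_0$, $b\ge h_0/L$, and $b^d\asymp\vartheta(\Lambda)/(N\Lambda)$. As above, the pair is admissible unless $N$ is bounded, and for bounded $N$ the claim is trivial.

If $L=1$, then $\mu=0$ and $M$ is constant, so Theorem 4.3 and (3.2) suffice. If $L>1$, every entry of the minimum in $\Lambda$ is at least $e^{L/c_1}/2$. Using the identity $h_0^{1-d}/T=h_0^{2s}(S_c/S)^{(2s+d-1)/d}$, we get

$$\mu\varepsilon^2+M^2L\bar b^{1-d}/T\lesssim e^{CL}\big(h_0^{2r}\varepsilon^2+h_0^{1-d}/T\big)\lesssim e^{CL-L/c_1}h_0^{2s}\lesssim b^{2s}.\qquad∎$$

**Proof of Proposition 5.4.** Take $H\equiv c/m$, with $c$ small. By Lemma B.1 and a union bound, with probability at least $1-\delta/2$, all dyadic cubes in $\Omega$ of side at least $c_0H$ are good for polynomials of degree at most $s$. Then (B.3) holds. Integrating it and using (5.1),

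$$\|g\|^2\lesssim\|g\|_\nu^2+H^{2s}\big(\Psi(g)+\|g\|^2\big)\qquad\text{on }\mathscr F'-\mathscr F'.$$

Absorb the last term, and define $\|\cdot\|_\circ$ with $\bar b=1/m$. Then $\|g\|_\circ^2\lesssim\|g\|_\nu^2+\lambda_T\Psi(g)$ on $\mathscr F'-\mathscr F'$, and $\mathcal K\lesssim m^d$ by (F2). Inequality (C.1), with a small constant $\theta$, bounds the risk by $C(m^d+\log(e/\delta))/T$. None of these steps uses $d\ge2$. ∎

## E Proof of the lower bound

The targets below have only their first component nonzero. We write $\mathscr D$ for the corresponding scalar operator.

### E.1 A family of dynamical systems

Fix $B_0=B(0,r_0)$ with closure in $\Omega$, and put $r_1=r_0/(8(d+2))$. Fix $p_0\in(0,1/2]$ with $p_0\sup_\Omega|x|\le r_1$. Let $\tau=\lfloor S/S_0\rfloor$, where $S_0\ge2$, and draw independent uniform *sites* $Z_0,Z_1,\dots\in\Omega$.

Given $f$ with $\sup_\Omega|f|\le r_1$, start at $X_0=Z_0$. For $t\ge1$, write $Z=Z_{\lfloor t/\tau\rfloor}$. With probability $p_0$, set $X_t=Z$. Otherwise draw $X_t$ from the density on $B_0$ given by

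$$\frac1{|B_0|}\Big(1+\frac{(d+2)\langle f(X_{t-1})-p_0Z,\ y\rangle}{(1-p_0)r_0^2}\Big).\tag{E.1}$$

The bracket lies in $[1/2,3/2]$, and the conditional mean of $X_t$ is $f(X_{t-1})$. By Hoeffding's lemma, Assumption 3 holds for the natural filtration when $\sigma_W\ge\operatorname{diam}(\Omega)/2$. Assumption 1 holds when $\kappa\le p_0/(2|\Omega|)$ and $\bar\kappa\ge3/|B_0|$. So does Assumption 7, because at least half of the times in each $I_j$ use sites independent of earlier blocks.

To check persistence, we use Samson's (2000, Theorem 2) inequality in the form of Ziemann and Tu (2022, Theorem 5.1). It says that any process satisfies Assumption 6 with parameter $\|\Gamma\|_{\rm op}^2$. Here $\Gamma$ is upper triangular with unit diagonal. For $i<j$, $\Gamma_{ij}^2$ is twice the largest total variation change in the law from time $j$ onward caused by conditioning on an event up to time $i$.

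Our runs of $\tau$ consecutive states form a Markov chain. With probability $p_0$, a run starts at its site and is independent of the past. Thus $\Gamma_{ij}^2\le2(1-p_0)^{j-i}$ for this chain, and $\|\Gamma\|_{\rm op}^2\le S_0$ for suitable $S_0$. Apply the inequality to the sums of $\varphi$ over runs, including the run index in the state. Since $(\sum\varphi)^2\le\tau\sum\varphi^2$ on each run, Assumption 6 holds with parameter $S_0\tau\le S$.

**Lemma E.1.** Let $V\subset\mathscr H^s$ have dimension $v\ge1$. Let $\Sigma\subset\Omega\setminus B_0$ satisfy $N|\Sigma|\le c_2v$, for a small constant $c_2$. Suppose that all $f\in V$ with $\|f\|\le\varrho$ satisfy

$$\|f\|_{\mathscr H^s}\lesssim1,\qquad\|\mathscr Df\|\lesssim\varepsilon,\qquad T\|f\|_{\Omega\setminus\Sigma}^2\lesssim v.$$

Then the minimax risk is at least $c\varrho^2$.

*Proof.* Shrink $\varrho$ by a constant factor, so that these $f$ satisfy Assumption 5 and $\sup|f|\le r_1$. Let $\Phi=(\phi_1,\dots,\phi_v)$ be an $L^2$-orthonormal basis of $V$, and put $f_\theta=\langle\theta,\Phi\rangle$. Give the coordinates of $\theta$ independent cosine-squared priors on $[-\varrho/\sqrt v,\varrho/\sqrt v]$. The prior information matrix is $\pi^2v\varrho^{-2}I$.

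Reveal the sites, which are independent of $\theta$. By (E.1), the transition from $X_t$ carries Fisher information at most $C\Phi(X_t)\Phi(X_t)^\top$. Given the sites, the law of $X_t$ is at most $\delta_{Z_{\lfloor t/\tau\rfloor}}+C\mathbf 1_{B_0}dx$. So, for every $\theta$, the total information is at most

$$\mathsf I=C\tau\sum_{j<\lceil T/\tau\rceil}\Phi(Z_j)\Phi(Z_j)^\top+CT\int_{B_0}\Phi\Phi^\top.$$

Write $\mathsf I=\mathsf I_1+\mathsf I_2$, where $\mathsf I_1$ collects the sites in $\Sigma$. Then

$$\mathbb E\operatorname{rank}\mathsf I_1\le CN|\Sigma|\le v/8,\qquad\mathbb E\operatorname{tr}\mathsf I_2\lesssim T\sum_i\|\phi_i\|_{\Omega\setminus\Sigma}^2\lesssim v^2/\varrho^2.$$

With probability at least $1/2$, we have both $\dim\ker\mathsf I_1\ge v/2$ and $\operatorname{tr}\mathsf I_2\lesssim v^2/\varrho^2$.

Condition on such sites. For any estimator $\check\theta$ and unit vector $e$, the van Trees inequality (Gill and Levit, 1995) gives

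$$\mathbb E\langle\check\theta-\theta,e\rangle^2\ge\big(\langle e,\mathsf Ie\rangle+\pi^2v/\varrho^2\big)^{-1}.$$

Sum over an orthonormal basis of $\ker\mathsf I_1$. By Cauchy–Schwarz, the sum is at least $(v/2)^2/(\operatorname{tr}\mathsf I_2+\pi^2v^2/\varrho^2)\gtrsim\varrho^2$. Bessel's inequality transfers this to estimators of $f$. ∎

### E.2 Many solutions of moderate frequency

**Lemma E.2.** For all large $k$ there is a space $V_k\subset\ker\mathscr D$, of dimension at least $ck^{d-1}$, on which $\|f\|_{\mathscr H^s}\lesssim k^s\|f\|$.

*Proof. A right inverse.* Rescale a cube of side $\ell$, centred in $\overline\Omega$, to unit size. There $\mathscr D$ differs from $P$ by $O(\ell^\alpha)$ as a map $H^s\to H^{s-r}$. For small $\ell$, (F4) and a Neumann series give a right inverse of $\mathscr D$ on that cube.

Cover $\overline\Omega$ by finitely many such cubes, with inverses $G_i$ and smooth cutoffs satisfying $\sum\chi_i^2=1$ on $\Omega$. Then

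$$\mathscr D\sum_i\chi_iG_i(\chi_ig)=g+\sum_i[\mathscr D,\chi_i]G_i(\chi_ig).$$

The last sum is a compact operator on $H^{s-r}(\Omega)$, by Rellich's theorem. By Fredholm theory, $\mathscr D$ has a bounded linear right inverse $G_\Omega:\mathcal E\to\mathscr H^s$ on a closed subspace $\mathcal E\subset H^{s-r}(\Omega)$ of finite codimension.

*A profile.* Freeze $P$ at $x_0\in\partial\Omega$, with coordinates $(y,z)$ as in Lemma B.3. For $\xi\ne0$, the real polynomial $\zeta\mapsto P(\xi,\zeta)$ has no real root. So it has a root $\zeta(\xi)$, chosen measurably, with positive imaginary part.

Integrate $e^{i(\xi\cdot y+\zeta(\xi)z)}$ over a closed ball in $\mathbb R^{d-1}\setminus\{0\}$, and take the real or imaginary part. By Plancherel's theorem, this gives $\psi\in H^s(\{z>-1\})$ with $P\psi=0$ and $\psi\not\equiv0$ on $\{z>1\}$. Being square integrable, $\psi$ is not a polynomial there. So on some ball $B_1\subset\{z>1\}$ it has $L^2$-distance $c_3>0$ from the polynomials of degree below $s$.

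Cut $\psi$ off smoothly between radii $R/2$ and $R$, with $R$ large. The result $\psi_R$ equals $\psi$ on $B_1$. On $\{z>-1\}$ it satisfies $\|\psi_R\|_{H^s}\lesssim1$ and $\|P\psi_R\|_{H^{s-r}}\lesssim1/R$.

*Superposition.* Choose at least $c_Rk^{d-1}$ boundary points $x_i$, separated by $2R/k$, in a small neighbourhood of $x_0$ depending on $R$. Put

$$\varphi=\sum_i\theta_ik^{d/2}\psi_R(k(x-x_i)).$$

If the neighbourhood is small and $k$ is large, then $\Omega\cap B(x_i,R/k)\subset x_i+\{z>-1/k\}$ and $x_i+B_1/k\subset\Omega$. We can also make the rescaled operator differ from $P$ by at most $1/R$ on these supports. The supports are disjoint, so

$$\|\varphi\|_{\mathscr H^s}\le Ck^s|\theta|,\qquad\|\mathscr D\varphi\|_{H^{s-r}}\le Ck^s|\theta|/R,$$

with $C$ independent of $R$.

Impose the boundedly many linear conditions $\mathscr D\varphi\in\mathcal E$, and set $f=\varphi-G_\Omega\mathscr D\varphi$. Then $\mathscr Df=0$ and $\|f\|_{\mathscr H^s}\lesssim k^s|\theta|$. On the union of the balls $x_i+B_1/k$, the function $\varphi$ has distance $c_3|\theta|$ from piecewise polynomials of degree below $s$. By (F2), $G_\Omega\mathscr D\varphi$ has distance at most $C|\theta|/R$ from them. For a large fixed $R$, it follows that $\|f\|\ge c_3|\theta|/2$. ∎

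### E.3 Few conditions force decay

**Lemma E.3.** Let $A\ge1$, let $a$ be small, and let $1\le\Lambda\le4d\log(1/a)$. There is a subspace of $\ker\mathscr D$, of codimension at most $C_A(\Lambda/a)^{d-1}$, on which $\|f\|_{\Omega_a}\le e^{-A\Lambda}\|f\|$.

*Proof.* We first show that, for small $\ell$ and $n\ge s$, at most $C(n/\ell)^{d-1}$ linear conditions on $f\in\ker\mathscr D$ ensure

$$\|f\|_{\Omega_{2\ell}}\le C(e^{-n}+\ell^\alpha)\|f\|_{\Omega_\ell}.\tag{E.2}$$

Cover $\Omega_{2\ell}\setminus\Omega_{8\ell}$ by $O(\ell^{1-d})$ grid cubes of side $\ell/(4dK)$, and impose $\Pi_Qf=0$ on each. Lemma B.2 and (F3) bound $\|f\|_{\Omega_{2\ell}\setminus\Omega_{8\ell}}$ by the right side of (E.2).

By (F1) and $d\ge2$, only $O(\ell^{1-d})$ Whitney cubes of $\Omega$ meet $\Omega_{8\ell}$. Their $9/8$-dilates have bounded overlap and lie in $\Omega_{2\ell}$. Split each of these cubes into $j_0^d$ equal cubes, and impose zero mean on every piece. Poincaré's inequality and (F3) give $\|f\|_{\Omega_{8\ell}}\le(C/j_0)\|f\|_{\Omega_{2\ell}}$. For a large fixed $j_0$ this term is absorbed, which proves (E.2).

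Take $n=\lceil\Lambda+C\rceil$. For $\ell\le a$ and small $a$, the factor in (E.2) is at most $e^{-\alpha\Lambda/(8d)}$. Apply (E.2) with $\ell=2^{-j}a$, for $j=1,\dots,\lceil8dA/\alpha\rceil$. ∎

### E.4 Proof of Theorem 5.3

We apply Lemma E.1 once for each term. Constants may depend on $\eta_0$.

**The exact-solution term.** Take $V=V_k$ with $k=CT^{1/(2s+d-1)}$, $\Sigma=\emptyset$ and $\varrho=k^{-s}$. Then $T\varrho^2\lesssim k^{d-1}$, so the risk is at least $cT^{-2s/(2s+d-1)}$.

**The misalignment term.** If $\varepsilon^2T<1$, this term is at most $1/T$ and is already covered. Otherwise let $k=\min\{(\varepsilon^2T)^{1/(2r+d)},T^{1/(2s+d)}\}$. Let $V$ be spanned by order $k^d$ disjoint translates of a smooth bump of width $c/k$. Take $\Sigma=\emptyset$ and $\varrho^2=k^d/T$. The hypotheses hold because $k^s\varrho\le1$ and $k^r\varrho\le\varepsilon$. The value $\varrho^2$ is the minimum in $\mathcal R_{\rm iid}$.

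**The mixing term.** We may assume $S\ge S_c$, since otherwise this term is at most $T^{-2s/(2s+d-1)}$. We may also assume that $N$ is large, since $T\le N^{1/\eta_0}$ and the first step covers bounded $T$. Set

$$a=(\Lambda^{d-1}/N)^{1/d},\qquad k=C_5(N\Lambda)^{1/d},\qquad\varepsilon'=\varepsilon N^{(s-r)/d},\qquad e_0=\frac{2s+d-1}{2d}\ge1,$$

where $C_5\ge1$. Then $1/a\le k$, $\Lambda\le4d\log(1/a)$, and

$$Na=(\Lambda/a)^{d-1}=(k/C_5)^{d-1}.$$

Intersect $V_k$ with the subspace of Lemma E.3 for $A=e_0/\eta_0$. For large $C_5$, the intersection $V'$ has dimension $v\gtrsim k^{d-1}$, and $\Sigma=\Sigma_{3a}$ satisfies $N|\Sigma|\le c_2v$. For large $N$, this layer does not meet $B_0$. Since $S/S_c\le N^{1/\eta_0}$, the definition of $\Lambda$ gives

$$e^{-A\Lambda}\le\min\big\{1,\max\{\varepsilon',S_c/S\}\big\}^{e_0}.$$

Take $\varrho=k^{-s}$ and distinguish two cases.

*Case $\varepsilon'\le S_c/S$.* Use $V=V'$. For $f\in V'$ with $\|f\|\le\varrho$, we have $\mathscr Df=0$, $\|f\|_{\mathscr H^s}\lesssim1$, and

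$$T\|f\|_{\Omega\setminus\Sigma}^2\le T(S_c/S)^{2e_0}k^{-2s}=N^{(2s+d-1)/d}k^{-2s}\le k^{d-1}\lesssim v.$$

*Case $\varepsilon'>S_c/S$.* Now $e^{-A\Lambda}\le\varepsilon'$. Take a smooth $\chi:\Omega\to[0,1]$ equal to $1$ on $\Sigma_{2a}$ and to $0$ on $\Omega_{3a}$, with $|\nabla^j\chi|\lesssim a^{-j}$. Use $V=\chi V'$.

For $f\in V'$ we have $\|\chi f\|\ge(1-e^{-A\Lambda})\|f\|\ge\|f\|/2$, so $\dim V=v$. By (F2), $\|\chi f\|_{\mathscr H^s}\lesssim a^{-s}\langle f\rangle\lesssim k^s\|f\|$. By (F3),

$$\|\mathscr D(\chi f)\|=\|\mathscr D((1-\chi)f)\|\lesssim a^{-r}\|f\|_{\Omega_a}\le k^r\varepsilon'\|f\|\le\varepsilon k^s\|f\|.$$

Finally, $\chi f$ vanishes outside $\Sigma$.

In both cases, Lemma E.1 gives a risk of at least $ck^{-2s}\asymp(S/(T\Lambda))^{2s/d}$. The largest of the three lower bounds is at least one third of their sum. ∎
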